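# Tailoring variables, margins and the minimax regret of multi-stage treatment regimes under dependent censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent of the regret for learning a $K$-stage treatment regime from survival data in a Lipschitz model with unknown propensities and unknown, history-dependent censoring. Suppose the history grows to dimension $d$ at the last stage, and that decision $k$ depends on $p_k$ tailoring variables and has margin exponent $\kappa_k\in[0,1]$. The minimax regret is $n^{-\eta+o(1)}$, where
$$\eta=\min_{k\le K}\frac{1+\kappa_k}{\max(p_k+2,\;d)}.$$
It is attained by a forest that splices patient records in small leaves and compares treatments in large ones. The term $d$ is the cost of adjustment. It disappears when the propensities and censoring laws are known, but persists in a randomized trial with dependent censoring. It also appears without censoring, because confounding at the last stage limits the earlier decisions. The guarantee of Cho, Holloway, Couper and Kosorok has exponent below $1/(2d+4)$.

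## 1 Introduction

Patients with a chronic disease are treated repeatedly, and each decision can draw on a longer record than the one before. A dynamic treatment regime prescribes the treatment at each visit as a function of that record (Murphy, 2003). When the outcome is a survival time, the regime must be learned from patients who make different numbers of visits and may drop out for reasons related to their health. A learned regime is judged by its regret, the amount by which its value falls short of the optimum.

The record plays two roles. A few of its components, the tailoring variables, may determine which treatment is best, while all of it may be needed to adjust for confounding and censoring. Q-learning ties these roles together. It estimates a function of the full history at the last stage and passes the error back to every earlier stage. We ask how much of this cost is unavoidable.

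Goldberg and Kosorok (2012) analysed Q-learning under independent censoring. Cho et al. (2023) allowed censoring to depend on the history and used random survival forests. Their Theorem 4 bounds the regret by $O_P(r_n^{1/2})$, where $r_n$ is a uniform error bound for their forests. With the best node size, the exponent is $\xi/(2d+4\xi)$, for a constant $\xi<1$ determined by the splitting rule. She et al. (2025) proved consistency of an indefinite-horizon version.

Sharper tools exist for uncensored data. Zhang et al. (2024) constructed forests with the optimal uniform rate, which is $n^{-1/(d+2)}$ up to logarithms for Lipschitz functions. A margin condition with exponent $\kappa$ raises such a rate to the power $1+\kappa$ in the regret (Audibert and Tsybakov, 2007; Qian and Murphy, 2011; Hu et al., 2021). Together these give the plug-in benchmark in Table 1. Sakaguchi (2024) obtained root-$n$ regret over restricted classes of regimes, under nuisance convergence rates that are unavailable here. For a single stage, minimax rates for treatment effects with rough nuisance functions were studied by Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). None of these works gives the minimax regret of the censored multi-stage problem.

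**Table 1.** Regret exponents. Both examples have $K=2$ and $d=8$. Example I has $(p_1,p_2)=(2,8)$ and $(\kappa_1,\kappa_2)=(0,1)$. Example II has $p_1=p_2=2$ and $\kappa_1=\kappa_2=1$.

| Guarantee | Exponent | I | II |
|---|---|---|---|
| Cho et al. (2023) | $<1/(2d+4)$ | $<1/20$ | $<1/20$ |
| Plug-in benchmark | $(1+\min_k\kappa_k)/(d+2)$ | $1/10$ | $1/5$ |
| This paper, optimal | $\eta$ | $1/8$ | $1/4$ |
| This paper, known propensities and censoring laws, optimal | $\min_k(1+\kappa_k)/(p_k+2)$ | $1/5$ | $1/2$ |

We construct an estimator with exponent $\eta$ and prove that no estimator has a larger one. The exponent $\eta$ is always more than twice that of Cho et al. (2023). It exceeds the plug-in benchmark unless the last decision both uses the entire history and has the weakest margin.

The construction draws on several earlier ideas. Assembling artificial trajectories from nearby transitions is due to Fonteneau et al. (2013); see also Giegrich et al. (2023), and Mandel et al. (2016) for the use of queues. We treat censored records by a sequential form of redistribution to the right (Efron, 1967) and risk-set imputation (Taylor et al., 2002). Hsu et al. (2006) found such imputation to be robust to misspecification of either of two working models. The order $n^{-1/d}$ is familiar as the bias of matching (Abadie and Imbens, 2006). Our lower bounds use mixtures with matching moments (Lepski et al., 1999; Robins et al., 2009). A factor $\exp\{-c(\log n)^{1/2}\}$ like ours occurs in the lower bound of Aronow and Lopatto (2026) for variance estimation.

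Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2 The method

### 2.1 Data setup and notation

Each of $n$ independent patients makes at most $K$ visits during a study of length $\tau$. Time is measured from entry. At visit $k$, a history $H_k$ is recorded and a treatment $A_k$ is chosen from a finite set $\mathcal A_k$. The history consists of a category, such as the past treatments, and a point of $[0,1]^{d_k}$. Its first $p_k$ continuous coordinates, $1\le p_k\le d_k$, are the tailoring variables.

Without censoring, stage $k$ ends at a time $V_k\le\tau$, with failure, the next visit or the end of the study. The stage outcome $O_k$ consists of $V_k$ together with $H_{k+1}$ if there is a next visit, and with the utility $U\in[0,1]$ otherwise. For a failure time $T$, we take $U=(T\wedge\tau)/\tau$ for the mean criterion and $U=1(T>t_0)$, with $0<t_0\le\tau$, for the survival criterion.

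The censoring time $C_k\in[0,\tau)\cup\{\infty\}$ has survival function $G_k(t\mid h,a)$ given $(H_k,A_k)=(h,a)$. We observe $X_k=V_k\wedge C_k$ and $\delta_k=1(V_k\le C_k)$, and we observe $O_k$ when $\delta_k=1$. Censoring ends follow-up. Write
$$P_k(E)=\mathrm{pr}(\text{visit }k\text{ is observed},\ H_k\in E).$$

Going backward from $k=K$, let $Y_k=\max_aQ_{k+1}(H_{k+1},a)$ if $O_k$ contains a next visit, and let $Y_k=U$ otherwise. Define
$$Q_k(h,a)=E(Y_k\mid H_k=h,A_k=a),\qquad \Delta_k(h,a)=\max_{a'}Q_k(h,a')-Q_k(h,a).$$
The value $\mathcal V(\pi)$ of a regime $\pi=(\pi_1,\dots,\pi_K)$ is its expected utility without censoring. Its regret is $\mathcal R(\pi)=\sup_{\pi'}\mathcal V(\pi')-\mathcal V(\pi)$.

### 2.2 Overview of the method

The basic operation acts on a queue of *donors*, who are patients with similar histories and the same treatment at visit $l$.

**Definition 1 (Splice).** A splice with budget $b$ reads donors from the queue one at a time. It returns the outcome $O_l$ of the first donor who is uncensored and whose $X_l$ strictly exceeds that of every donor read earlier in this splice. It fails if $b$ donors are read without success or the queue runs out. Donors who have been read are discarded.

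Thus a censored donor is replaced by the next donor still at risk in the same stage.

**Definition 2 (Scale).** A partition has scale $r$ in a set of continuous coordinates if it separates the categories, splits on no other continuous coordinate, and has leaves that are boxes with sides in $[r/4,r]$ along the given coordinates.

Any splitting rule with this property may be used, including one trained on a held-out sample. Our bounds hold conditionally on the partitions. Put
$$D=\max(d_1+1,\dots,d_{K-1}+1,\,d_K),\qquad r=\Big(\frac{\log^4n}{n}\Big)^{1/D},\qquad s_k=n^{-1/(p_k+2)}.$$
The budgets are $b_l=\lceil1/r\rceil$ for $l<K$ and $b_K=\lceil\log^2n\rceil$. Divide the sample into disjoint parts $I_{k,l}$, for $k\le K$ and $l\in\{0,k,\dots,K\}$, of equal size $n'\asymp n$. Let $m=\lfloor c_0n'\rfloor$ for a small constant $c_0>0$.

**Algorithm 1.** For $k=K,\dots,1$, carry out steps 1–3 for each tree and each $a\in\mathcal A_k$, and then step 4.

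1. The tree has a *coarse* partition of the stage-$k$ histories, of scale $s_k$ in the tailoring variables. For each $l\ge k$, it has a *fine* partition of the stage-$l$ histories, of scale $r$ in all coordinates. Sort the patients of $I_{k,l}$ with an observed visit $l$ into randomly ordered queues, by fine leaf and treatment.
2. Take $m$ patients from $I_{k,0}$. For each one with an observed visit $k$, start a synthetic course at that patient's $H_k$. At stage $l$, with current history $h$, splice from the queue for the leaf of $h$ and the treatment $a$ if $l=k$, or $\hat\pi_l(h)$ if $l>k$. Continue from the returned history until a utility is returned. Assign utility zero if a splice fails.
3. The tree's score at $(h,a)$ is the mean utility of the courses starting in the coarse leaf of $h$, or zero if there are none.
4. Average the scores over the trees, and let $\hat\pi_k(h)$ maximize the average over $a$.

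A fine leaf can be too small to support a decision, but its donors are closely matched. Their noise averages out over the many courses in a coarse leaf. Since the later rules are fitted on other patients, their errors affect stage $k$ only through their own regret.

## 3 Theoretical properties

The constants in $\lesssim$ and $O(\cdot)$ depend only on $K$, the dimensions, the numbers of treatments and categories, $c_0$, and the constants in the assumptions. All statements are for $n$ exceeding a constant of the same kind. Lipschitz conditions apply within each category.

### 3.1 Properties of the spliced forests

**Assumption 1 (Identification).** Given the past at an observed visit $k$, the law of $(A_k,O_k,C_k)$ depends only on $H_k$. Given $(H_k,A_k)$, the time $C_k$ is independent of $O_k$. Consistency and sequential ignorability hold, so that a course under $\pi$ is generated by the laws of $O_k$ given $H_k$ and $A_k=\pi_k(H_k)$.

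**Assumption 2 (Positivity).** For some $c_1>0$, the density of $P_k$ in each category, the propensities $\mathrm{pr}(A_k=a\mid H_k)$ and the functions $G_k$ are all at least $c_1$. Also, $\mathrm{pr}(V_K=\tau,\delta_K=1\mid H_K,A_K)\ge c_1$.

**Assumption 3 (Lipschitz continuity).** For some $L\ge1$ and each $k$ and $a$, the function $Q_k(\cdot,a)$ is $L$-Lipschitz, and at least one of the following holds.

- (a) $G_k(t\mid\cdot,a)$ is $L$-Lipschitz for every $t$.
- (b) $\mathrm{pr}(V_k>t\mid\cdot,a)$ and $E\{Y_k1(V_k>t)\mid\cdot,a\}$ are $L$-Lipschitz for every real $t$.

Cho et al. (2023) assume (a) and Lipschitz survival curves. At the last stage, a Lipschitz survival curve already implies (b), so the censoring law may be arbitrarily rough there. We also allow categorical histories and need no upper bound on densities.

We ask for more than they do in two places. First, censoring must be independent of the whole stage outcome, and not only of the remaining life, because the law of the next history must be identified. Second, they measure time from the latest visit. For the survival criterion, their condition then gives a Lipschitz $Q_k$ provided that the visit times are categorical or the curves are also Lipschitz in time.

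**Theorem 1 (Accuracy of a splice).** *Suppose Assumptions 1–3 hold. Let $R$ be a fine leaf at stage $l$. Apply a splice with budget $b_l$ to an infinite queue of independent donors drawn given $H_l\in R$ and $A_l=a$. Then:*

1. *The expected number of donors read is $O(1)$.*
2. *For every set $E$, the probability of returning an outcome in $E$ is $\lesssim\mathrm{pr}(\delta_l=1,O_l\in E\mid H_l\in R,A_l=a)$.*
3. *Let $\tilde Y_l$ be the value of $Y_l$ at the returned outcome, or zero on failure. Then $|E\tilde Y_l-Q_l(h,a)|\lesssim r\log n$ for every $h\in R$.*

### 3.2 Convergence properties of the regime estimator

**Assumption 4 (Tailoring variables and margins).** The function $\Delta_k(h,a)$ depends on $h$ only through its category and tailoring variables. For some finite $\kappa_k\ge0$, all $a$ and all $t>0$,
$$P_k\{h:0<\Delta_k(h,a)\le t\}\le Lt^{\kappa_k}.$$

This assumption is vacuous when $p_k=d_k$ and $\kappa_k=0$, the case treated by Cho et al. (2023).

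**Theorem 2 (Regret).** *Suppose Assumptions 1–4 hold and $c_0$ is sufficiently small. For either criterion and any number of trees, Algorithm 1 satisfies*
$$E\,\mathcal R(\hat\pi)\lesssim\sum_{k=1}^K\Big\{n^{-1/(p_k+2)}+n^{-1/D}\log^5n\Big\}^{1+\kappa_k}.$$

The algorithm does not need to know the $\kappa_k$, or which of (a) and (b) holds.

**Remark 1.** The last condition in Assumption 2 serves only to bound the probability that a splice fails at stage $K$. Without it, Theorems 1 and 2 hold with $b_K=\lceil1/r\rceil$ and $D=1+\max_ld_l$. The times $V_k$ and $C_k$ may then equally be measured from visit $k$. In either case, the regret is $O(n^{-1/(2+\max_ld_l)})$ with no tailoring or margin assumption.

**Proposition 1 (Known propensities and censoring laws).** *If the propensities and the $G_k$ are known, then under Assumptions 1–4 some estimator has expected regret $\lesssim\sum_kn^{-(1+\kappa_k)/(p_k+2)}$.*

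### 3.3 Optimality of the rate

In this subsection, treatments are binary, there is a single category, $\kappa_k\in[0,1]$, and
$$d_1\le\dots\le d_{K-1}<d_K=d,$$
so that $D=d$. We take $c_1$ sufficiently small and $L$ sufficiently large, depending on $d$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4. Let $\mathcal P_{\rm trial}$ be the subclass in which treatments are assigned by fair coins and the histories are uniformly distributed. Let $\mathcal P_{\rm unc}$ be the subclass without censoring. For a class $\mathcal Q$, write $\mathcal M(\mathcal Q)=\inf_{\hat\pi}\sup_{\mathcal Q}E\mathcal R(\hat\pi)$.

**Theorem 3 (Lower bounds).** *For either criterion, there is a constant $c_2$ such that the following hold with $\ell_n=n^{-1/d}\exp\{-c_2(\log n)^{1/2}\}$.*

1. *For every $k\le K$, $\ \mathcal M(\mathcal P_{\rm trial}\cap\mathcal P_{\rm unc})\gtrsim n^{-(1+\kappa_k)/(p_k+2)}$.*
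2. *For every $k\le K$, $\ \mathcal M(\mathcal P_{\rm trial})\gtrsim\ell_n^{1+\kappa_k}$.*
3. *If $p_K=d$, then for every $k<K$, $\ \mathcal M(\mathcal P_{\rm unc})\gtrsim\ell_n^{1+\kappa_k}$.*

Part 1 shows that Proposition 1 is sharp. Part 3 is specific to multi-stage problems. In its construction, the best last treatment is obvious and the earlier treatments are randomized. An earlier decision is nevertheless hard, because the value of reaching the last stage is confounded.

Comparing Theorems 2 and 3 term by term gives the main result.

**Corollary 1 (Minimax exponent).** *We have $\mathcal M(\mathcal P)=n^{-\eta+o(1)}$, where*
$$\eta=\min_{k\le K}\frac{1+\kappa_k}{\max(p_k+2,\,d)}.$$
*If $p_K=d$, the same is true over the subclass in which (a) holds at every stage. In both cases, the minimax regret is of exact order $n^{-\eta}$ if every minimizing $k$ has $p_k+2>d$.*

The laws used for parts 1 and 3 have Lipschitz survival curves, bounded densities and no censoring. The second assertion therefore identifies the minimax exponent under the smoothness conditions of Cho et al. (2023), for all stage-specific margins in $[0,1]$.

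## 4 Discussion

The regret of each decision is governed by its own tailoring dimension and margin, and by an adjustment error $n^{-1/d+o(1)}$ shared by all stages. Reducing the number of tailoring variables below $d-2$ does not improve the minimax exponent over $\mathcal P$. Knowing the propensities and censoring laws removes this limit, whereas randomization alone does not.

Some questions remain. When the adjustment error dominates, our bounds differ by a factor $\exp\{O(\log^{1/2}n)\}$. We have not determined the exponent when $p_K<d$ and all censoring laws are known to be Lipschitz; Theorem 2 is then only an upper bound. The tailoring variables are specified in advance.

Finally, Algorithm 1 differs from the estimator of Cho et al. (2023), and we make no claim about theirs. Our sample splitting and constants were chosen to simplify the proofs, and we have not studied finite-sample performance.

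## Supplementary material

### A. Proof of Theorem 1

Drop the index $l$. Probabilities involving $(H,O,C)$ refer to one donor from the queue. Put
$$\bar G(t)=\mathrm{pr}(C>t),\qquad \bar S(t)=\mathrm{pr}(V>t),\qquad \mu(dc)=\mathrm{pr}(X\in dc,\delta=0),$$
$$g(v)=1/\bar G(v-),\qquad \psi(c)=\min\{b,\,1/\mathrm{pr}(X>c)\},$$
and let $F=1-G$ and $\bar F=1-\bar G$. Both $g$ and $\psi$ are nondecreasing, $1\le g\le1/c_1$, and $br\lesssim1$. We have $\mathrm{pr}(X\ge v)\ge c_1\bar S(v-)$ and $\mathrm{pr}\{\bar S(V-)\le x\}\le x$. Hence
$$E\psi(V-)\le(1+\log b)/c_1\lesssim\log n.\tag{A1}$$

*Step 1: the law of the returned outcome.* Call the largest $X$ among the donors already read the threshold; initially it is $-\infty$. Let $w(v)$ be the expected number of donors read at a threshold strictly below $v$. Whether a donor is read, and at which threshold, depends only on earlier donors. For bounded $f$, therefore,
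$$E\{f(\text{returned outcome});\text{success}\}=E\{\delta f(O)w(V)\}=E\{f(O)G(V-\mid H)w(V)\}.\tag{A2}$$

Similarly, the expected number of censored donors who raise the threshold to a point of $dc$ is $w(c)\mu(dc)$. Each starts a run of readings at threshold $c$, of expected length at most $\psi(c)$. Every reading except the first belongs to such a run, so
$$w(v)\le1+\int_{c<v}w\psi\,d\mu.\tag{A3}$$

*Step 2: comparison with $g$.* We claim that
$$1+\int_{c<v}g\psi\,d\mu\le g(v)+\varepsilon(v),\tag{A4}$$
where $\varepsilon$ is nondecreasing, $0\le\varepsilon\lesssim1$ and $E\varepsilon(V)\lesssim r\log n$. We use the identity $g(v)=1+\int_{c<v}(g/\bar G)\,d\bar F$.

Under (a), $F(\cdot\mid H)=\bar F+O(r)$ uniformly. The integral in (A4) equals
$$E\int_{c<v\wedge V}g(c)\psi(c)\,dF(c\mid H).$$
The upper level sets of $g\psi$ are intervals. Replacing $F(\cdot\mid H)$ by $\bar F$ therefore changes this expression by $O\{rE\psi(V-)\}$, which is $O(r\log n)$ by (A1). The result of the replacement is $\int_{c<v}g\psi\bar S\,d\bar F$. Since $\mathrm{pr}(X>c)=\bar S(c)\{\bar G(c)+O(r)\}$, we have $\psi\bar S\le\{1+O(r)\}/\bar G$. Thus (A4) holds with $\varepsilon$ a constant multiple of $r\log n$.

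Under (b), $\mathrm{pr}(V>c\mid H)=\bar S(c)+O(r)$ uniformly. Hence
$$\mu(dc)\le\{\bar S(c)+O(r)\}\,d\bar F(c),\qquad \mathrm{pr}(X>c)\ge\{\bar S(c)-O(r)\}\bar G(c).$$
It follows that $\psi\,d\mu\le\{1/\bar G+O(r\psi)\}\,d\bar F$. Thus (A4) holds with $\varepsilon(v)$ a constant multiple of $r\psi(v-)$, which has the required properties by (A1) and $br\lesssim1$.

Taking $v=\infty$ in (A4) shows that $\Lambda=\int\psi\,d\mu\lesssim1$. Subtract (A4) from (A3) and iterate. Since $w\le b$ and $\varepsilon$ is nondecreasing,
$$w(v)-g(v)\le\varepsilon(v)\sum_{j\ge0}\Lambda^j/j!\lesssim\varepsilon(v).\tag{A5}$$
In particular, $w\lesssim1$. The expected number of donors read is $w(\infty)$, which proves part 1. Part 2 follows from (A2).

*Step 3: the bias.* For $l<K$, a failed splice reads $b$ donors, so failure has probability at most $w(\infty)/b\lesssim r$. For $l=K$, any uncensored donor with $V=\tau$ ends the splice successfully. Failure then has probability at most $(1-c_1)^b\lesssim r$.

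Let $\theta=w/g$. For $Z=1$ and $Z=Y$,
$$E\{Z\,G(V-\mid H)w(V)\}=E\{Z\theta(V)\}+O(r).\tag{A6}$$
This is immediate under (a). Under (b), fix $H$. The function $v\mapsto G(v-\mid H)w(v)$ is left-continuous with total variation $O(1)$. It is therefore a bounded signed mixture of a constant and the indicators $1(v>t)$. By (b), replacing the conditional law of $(Z,V)$ given $H$ by its marginal law costs $O(r)$. Averaging over $H$ gives (A6).

With $Z=1$, equations (A2) and (A6) give $E\theta(V)=1+O(r)$. By (A5), $E\{\theta(V)-1\}_+\lesssim r\log n$. Consequently $E|\theta(V)-1|\lesssim r\log n$. Taking $Z=Y$ now gives $E\tilde Y=EY+O(r\log n)$. Finally, $EY=EQ(H,a)=Q(h,a)+O(r)$ for $h\in R$. ∎

### B. Proofs of Theorem 2 and Proposition 1

Telescoping the definition of $Q_k$ shows that $\mathcal R(\pi)$ is the expected sum of $\Delta_k\{H_k,\pi_k(H_k)\}$ over the visits made under $\pi$. By positivity and induction, the sub-probability law of $H_k$ under any regime is at most $c_1^{-2(k-1)}P_k$. Hence
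$$\mathcal R(\hat\pi)\lesssim\sum_k\rho_k,\qquad \rho_k=\int\Delta_k\{h,\hat\pi_k(h)\}\,P_k(dh).$$

Put $\epsilon_k=s_k+r\log n$. Fix $k$ and condition on the partitions and on the later rules, which are independent of the parts $I_{k,l}$. By backward induction, it suffices to prove, conditionally, that
$$E\rho_k\lesssim\epsilon_k^{1+\kappa_k}+\sum_{l>k}\rho_l.\tag{B1}$$
In Steps 1–3, fix one tree and one initial treatment $a$.

*Step 1: ideal courses.* Given the queue lengths, the donors are independent draws from their respective conditional laws. Extend each queue to an infinite sequence by further independent draws. Call the courses built from these queues ideal. Every splice reads unused entries, so the $m$ starting patients generate independent, identically distributed ideal courses. We count a course as empty if visit $k$ is unobserved.

Let $\nu_l$ be the sub-probability law of the stage-$l$ history of an ideal course. Then $\nu_k=P_k$. If $\nu_l\lesssim P_l$, part 2 of Theorem 1 gives
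$$\nu_{l+1}(E)\lesssim\sum_{R,a'}P_l(R)\,\mathrm{pr}(\delta_l=1,H_{l+1}\in E\mid H_l\in R,A_l=a')\le P_{l+1}(E)/c_1.$$
Thus $\nu_l\lesssim P_l$ for every $l\ge k$, with constants that do not involve $c_0$.

*Step 2: the queues suffice.* Consider a queue for a fine leaf $R$ at stage $l$. Its actual length is binomial with mean at least $N_R=c_1n'P_l(R)$.

The number of donors demanded from it is a sum of $m$ independent variables in $[0,b_l]$. By Step 1 and part 1 of Theorem 1, its mean is $\lesssim mP_l(R)$. This mean is at most $N_R/4$ when $c_0$ is small.

Our choices of $D$, $r$ and $b_l$ give
$$N_R/b_l\gtrsim nr^{d_l}/b_l\gtrsim\log^2n.$$
By Chernoff's bounds, the demand is below $N_R/2$ and the length is above $N_R/2$, except with probability $2\exp(-c\log^2n)$ for some $c>0$. There are $O(n)$ queues. Hence the actual and ideal courses coincide outside an event whose probability is smaller than every power of $1/n$.

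*Step 3: the score of a tree.* Write $\tilde H_l$ for the histories of an ideal course. Its utility equals
$$\tilde Y_k+\sum_{l>k}\big\{\tilde Y_l-\max_{a'}Q_l(\tilde H_l,a')\big\},$$
where the sum is over the stages reached. By part 3 of Theorem 1, its mean given $\tilde H_k=h$ is
$$\tilde Q(h,a)=Q_k(h,a)-\Gamma(h,a)+O(r\log n),\tag{B2}$$
where
$$\Gamma(h,a)=E\Big[\sum_{l>k}\Delta_l\{\tilde H_l,\hat\pi_l(\tilde H_l)\}\ \Big|\ \tilde H_k=h\Big]\ge0.$$
Step 1 gives $\int\Gamma(h,a)\,P_k(dh)\lesssim\sum_{l>k}\rho_l$.

Let a bar denote the $P_k$-average over the coarse leaf containing $h$. Let $\xi(h,a)$ be the tree's score minus the corresponding average of $\tilde Q(\cdot,a)$. The number of courses starting in that leaf is binomial with mean $\gtrsim ns_k^{p_k}=s_k^{-2}$. Apply Chernoff's bound to this number, Hoeffding's inequality conditionally on it, and Step 2. For $q=2+\kappa_k$, we obtain
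$$\{E|\xi(h,a)|^q\}^{1/q}\lesssim s_k\qquad\text{for every }h.\tag{B3}$$

Put $W=\max_{a'}Q_k(\cdot,a')$. The function $\Delta_k(\cdot,a)$ is Lipschitz and depends only on the category and the tailoring variables. It therefore varies by $O(s_k)$ on a coarse leaf. So the tree's score is
$$\bar W(h)-\Delta_k(h,a)-\bar\Gamma(h,a)+\xi(h,a)+O(\epsilon_k).\tag{B4}$$

*Step 4: the margin.* Average (B4) over the trees, keeping the same symbols for the averages. The bound (B3) is preserved by Minkowski's inequality. The bound on the integral of $\Gamma$ also holds for $\bar\Gamma$, because leaf averaging preserves $P_k$-integrals.

Compare the score of $\hat\pi_k(h)$ with that of an optimal treatment. The term $\bar W$ cancels, leaving
$$\Delta_k\{h,\hat\pi_k(h)\}\le Z(h)+\sum_a\bar\Gamma(h,a),\qquad Z(h)=O(\epsilon_k)+\sum_a|\xi(h,a)|.$$
According to which of the two terms on the right is larger, we get
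$$\Delta_k\{h,\hat\pi_k(h)\}\le2\sum_a\bar\Gamma(h,a)+\sum_a\Delta_k(h,a)\,1\{\Delta_k(h,a)\le2Z(h)\}.$$
The first sum has integral $\lesssim\sum_{l>k}\rho_l$. By (B3) and Markov's inequality, each term of the second sum has expected integral
$$\lesssim\int\Delta_k\min\{1,(\epsilon_k/\Delta_k)^q\}\,dP_k\lesssim\epsilon_k^{1+\kappa_k}\Big\{1+\sum_{j\ge0}2^{j(1+\kappa_k-q)}\Big\}\lesssim\epsilon_k^{1+\kappa_k}.$$
Here we applied Assumption 4 on $\{0<\Delta_k\le\epsilon_k\}$ and on the sets $\{2^j\epsilon_k<\Delta_k\le2^{j+1}\epsilon_k\}$. This proves (B1) and Theorem 2. ∎

For Proposition 1, replace each synthetic utility by the starting patient's own weighted utility
$$U\prod_{l\ge k}\frac{1(A_l=a_l)\,\delta_l}{\mathrm{pr}(A_l=a_l\mid H_l)\,G_l(V_l-\mid H_l,a_l)}.$$
The product is over the visits made, with $a_k=a$ and $a_l=\hat\pi_l(H_l)$ for $l>k$. This variable is observed and is bounded by $c_1^{-2K}$. It satisfies (B2) without the remainder, with $\Gamma$ computed along true uncensored courses. Steps 3 and 4 then apply with $\epsilon_k=s_k$. ∎

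### C. Proof of Theorem 3

#### C.1 A common design

Fix $k$ and write $\kappa=\kappa_k$. The history $H_l$ consists of the first $d_l$ coordinates of a vector $x\in[0,1]^d$. Unless stated otherwise, $x$ is uniform, treatments are assigned by fair coins, there is no censoring, and only $A_k$ has an effect.

Set $(t_1,u_0)=(\tau/2,1/2)$ for the mean criterion and $(t_1,u_0)=(t_0/2,0)$ for the survival criterion. Visits occur at fixed times before $t_1$, and all failures occur in the window $[t_1,t_1(1+n^{-2})]$. Thus $U=1$ for survivors and $U=u_0+O(n^{-2})$ otherwise.

A patient with $A_k=1$ makes all remaining visits. A patient with $A_k=0$ makes no further visit, is never censored, and either fails at $t_1$ or survives.

Every patient reaches visit $k$, so
$$\mathcal R(\hat\pi)\ge\int\Delta_k\{h,\hat\pi_k(h)\}\,dh.$$
At a stage where treatment has no effect, $\Delta_l=0$. Maximizing over treatments and integrating out independent uniform coordinates preserve Lipschitz continuity. Condition (a) holds wherever there is no censoring. We therefore need to check Assumptions 3 and 4 only where the constructions below modify the design.

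#### C.2 Part 1

We use the hypercube construction of Audibert and Tsybakov (2007). Put $p=p_k$ and $s=1/\lceil n^{1/(p+2)}\rceil$. Select $N=\lceil s^{\kappa-p}\rceil$ of the grid cubes of side $s$ in $[0,1]^p$.

On cube $j$, let $f$ be $\sigma_j/8$ times the sup-norm distance to the boundary of the cube, where $\sigma_j=\pm1$. Put $f=0$ elsewhere. Let the survival probability be $1/2+f$ under $A_k=0$ and $1/2$ under $A_k=1$, with all failures at $t_1$.

The function $f$ is Lipschitz. The set $\{0<|f|\le t\}$ has measure $\lesssim s^\kappa\min(1,t/s)\le t^\kappa$, so Assumption 4 holds.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $ns^{p+2}/12\le1/12$. At any history whose tailoring variables lie in the middle half of a selected cube, every rule therefore errs with probability bounded below, on average over the signs. An error there costs $\gtrsim s$. The average regret is $\gtrsim Ns^{p+1}\ge s^{1+\kappa}$. ∎

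#### C.3 A random phase

Let $M$ be an even positive integer, let $\sigma=\pm1$, and let $\omega$ be uniform on $\{1,\dots,2M\}$. For $j=1,\dots,2M$, define
$$q_j=2+\cos\{\pi(j+\omega)/M\},\qquad z_j=\sigma(-1)^{j+\omega}.$$

**Lemma 1.** *For every $\omega$, the averages over $j$ of $q_j$, $z_j$ and $z_j/q_j$ are $2$, $0$ and $\sigma\beta$, where $\beta\in[4^{-M},1]$ depends only on $M$. The expectation of any polynomial of degree less than $M$ in the $q_j$ and $z_j$ does not depend on $\sigma$.*

*Proof.* The first two averages are immediate. For the third, use
$$\frac1{2+\cos t}=3^{-1/2}\sum_{u\in\mathbb Z}(\sqrt3-2)^{|u|}e^{\mathrm iut}.$$
Averaging against $(-1)^j$ at $t=\pi j/M$ retains the terms with $u\equiv M\pmod{2M}$. These are positive because $M$ is even. Hence $\beta\ge(2-\sqrt3)^M\ge4^{-M}$. Also $\beta\le1$, since $q_j\ge1$.

A monomial with an even number of $z$ factors does not involve $\sigma$. A monomial with an odd number equals $\sigma(-1)^\omega$ times a trigonometric polynomial in $\pi\omega/M$ of degree less than $M$. Its mean is zero. ∎

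From now on, let $M$ be the least even integer with $M\ge1+(\log n)^{1/2}$, and put $\varrho=1/\lceil(ne^{2M})^{1/d}\rceil$.

For a *layer* $v\in\{0,1\}^d$, define
$$\chi_v(x)=\prod_{i=1}^d\sin^2(\pi x_i/\varrho+\pi v_i/2).$$
The zero set of $\chi_v$ divides $[0,1]^d$ into cubes of side $\varrho$, truncated at the boundary. The gradient of $\chi_v$ is $O(1/\varrho)$, and $\sum_v\chi_v=1$. We use the same notation in dimension $d-1$.

#### C.4 Reduction for parts 2 and 3

We shall specify the law of the patients with $A_k=1$ using a family of subsets of $[0,1]^d$, called *blocks*. Each block carries an independent phase $\omega$, and the sign $\sigma$ is common to all blocks. The constructions have three properties.

- **(P1)** Given any $H_k$, with $A_k=1$ and optimal later treatment, the survival probability is $S_0+\sigma\epsilon$. Here $S_0\in[1/3,1/2]$ and $\epsilon$ are constants, and $\varrho\beta/M\lesssim\epsilon\lesssim\varrho$. The function $Q_k(\cdot,1)$ is Lipschitz.
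- **(P2)** The likelihood of one such patient is affine in the variables $q_j,z_j$ of the blocks containing $x$. Its coefficients do not depend on $\sigma$ or the phases.
- **(P3)** Each block has probability at most $\varrho^d$, and almost every $x$ lies in at most $2^d$ blocks.

These properties imply the lower bound, as follows. Put $\gamma(x_1)=x_1^{1/\kappa}/8$, with $\gamma=0$ when $\kappa=0$. Choose the survival probability under $A_k=0$ so that
$$Q_k(h,1)-Q_k(h,0)=(1-u_0)\{\gamma(x_1)+\sigma\epsilon\}.\tag{C1}$$
By (P1), that probability is Lipschitz and equals $S_0-\gamma(x_1)+O(n^{-2})$. The contrast (C1) depends only on $x_1$. Under $\gamma$, an interval of length $t$ has a preimage of measure at most $(8t)^\kappa$. Thus Assumption 4 holds at stage $k$.

We next show that the sample is nearly uninformative about $\sigma$. Replacing the survival probability under $A_k=0$ by $S_0-\gamma(x_1)$ changes the law of the sample by $O(1/n)$ in total variation. Make this replacement.

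Consider the event that each block contains fewer than $M$ patients with $A_k=1$. On this event, (P2) makes the sample likelihood a polynomial of degree less than $M$ in the variables of each block. By independence of the phases and Lemma 1, its average over the phases is the same for both signs. By (P3), the complementary event has probability at most
$$\sum_{\text{blocks }B}\{n\,\mathrm{pr}(B)\}^M\le2^dn(n\varrho^d)^{M-1}\le2^dne^{-2M(M-1)}\le2^d/n.$$
The two mixtures over the phases are therefore at total variation distance $O(1/n)$.

The set $\{\gamma(x_1)\le\epsilon/2\}$ has measure at least $\epsilon^\kappa$. On it, the optimal treatment is determined by $\sigma$, and an error costs at least $\epsilon/4$. At each such history, every rule errs with average probability at least $1/2-O(1/n)$. The minimax regret is thus $\gtrsim\epsilon^{1+\kappa}$. Finally,
$$\epsilon\gtrsim\varrho4^{-M}/M\gtrsim\ell_n$$
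for a suitable $c_2$.

#### C.5 Part 2: dependent censoring

The blocks are the cubes of all $2^d$ layers, so (P3) holds. Rescale the failure window to $[0,1]$ and divide it into $J=2^{d+1}M$ equal slots. Assign $2M$ consecutive slots to each layer.

Suppose that slot $i$ is the $j$th slot of layer $v$. For a patient with covariates $x$, write $\chi_i=\chi_v(x)$. Write $(q_i,z_i)$ for the $j$th pair of variables of the layer-$v$ block containing $x$.

For patients with $A_k=1$, let the failure hazard on slot $i$ be
$$1-\frac{\varrho\chi_iz_i}{4q_i}\in[3/4,5/4].$$
If $k<K$, this applies under both final treatments.

By Lemma 1 and $\sum_v\chi_v=1$, the total cumulative hazard is exactly $1-\sigma\epsilon'$, where $\epsilon'=2^{-d-2}\varrho\beta$. The survival probability therefore has the form in (P1), with $S_0=e^{-1}\cosh\epsilon'$ and $\epsilon=e^{-1}\sinh\epsilon'$.

At any time $t$, the cumulative hazard is $t$ plus a sum of terms $\varrho\chi_v(x)$, with bounded coefficients that are constant on the blocks of layer $v$. Since $\chi_v$ vanishes on the boundaries between these blocks, the cumulative hazard is $O(1)$-Lipschitz in $x$. So is the survival function. For $t<\tau$, the variable $U1(T>t)$ is a bounded monotone function of $T$. Hence $Q_K$ is Lipschitz and condition (b) holds. This completes (P1).

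To define the censoring, put $y_0=q_0=1$. Let $y_i=y_{i-1}/3$ if slot $i$ is the first of its layer, and $y_i=y_{i-1}e^{-\pi/M}$ otherwise. We have $1\le q_i\le3$, and within a layer $|\log q_i-\log q_{i-1}|\le\pi/M$. Hence $y_iq_i$ is nonincreasing.

Choose the censoring time, independently of $T$ given $x$, so that
$$\mathrm{pr}(X_K>t\mid x)=y_iq_ie^{-2t}\qquad\text{for }t\text{ in slot }i,$$
with no censoring outside the window. This is possible because the displayed function has only downward jumps, and its hazard between jumps is $2$, which exceeds the failure hazard. The function is at least $e^{-2}(3e^{2\pi})^{-2^d}$, so Assumption 2 holds.

The possible observations have the following likelihoods.

| Observation | Likelihood |
|---|---|
| Failure at $t$ in slot $i$ | $y_ie^{-2t}(q_i-\varrho\chi_iz_i/4)$ |
| Censoring at $t$ inside slot $i$ | $y_ie^{-2t}(q_i+\varrho\chi_iz_i/4)$ |
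| Censoring at the start of slot $i$ | $e^{-2(i-1)/J}(y_{i-1}q_{i-1}-y_iq_i)$ |
| Uncensored survival | $e^{-2}y_Jq_J$ |

All four are affine, which gives (P2). The histories are uniform and the treatments are randomized, so these laws belong to $\mathcal P_{\rm trial}$. ∎

#### C.6 Part 3: confounding at the last stage

Now $k<K$, there is no censoring, and all failures occur at $t_1$. Write $x=(x',x_d)$. Divide the range of $x_d$ into rows of height $\varrho$. Divide each row into $2^{d-1}$ equal bands, one for each layer $v\in\{0,1\}^{d-1}$, and each band into $2M$ equal slots. Each row then has $J=2^dM$ slots. A block is the product of a layer-$v$ cube in $x'$ and a layer-$v$ band.

For $x$ in slot $j$ of a block, let the joint density of $(x,A_K)$, given $A_k=1$, be $q_j/3$ at $A_K=1$ and $1/3$ at $A_K=0$. Since the $q_j$ average to $2$, the vector $x'$ remains uniform. All earlier histories are functions of $x'$, so their laws are unchanged. The density of $x$ lies in $[2/3,4/3]$, the propensity of $A_K=1$ lies in $[1/2,3/4]$, and (P3) holds.

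Let the survival probability be $1/4$ under $A_K=0$ and $1/2+f(x)$ under $A_K=1$, where
$$f(x)=\frac{\varrho}{8J}\,\chi_v(x')\,\sin^2(\pi Jx_d/\varrho)\,\frac{z_j}{q_j}.$$
This function vanishes on the boundaries between slots and between blocks. It is $O(1)$-Lipschitz and satisfies $|f|\le1/8$. Treatment $A_K=1$ is therefore optimal everywhere, with a gap of at least $1/16$ in $Q_K$. Since $p_K=d$, Assumption 4 holds at stage $K$.

The likelihood is constant when $A_K=0$, and is proportional to $q_j(1/2\pm f)$ when $A_K=1$. This gives (P2).

The conditional density of $x_d$ given $x'$ is $(1+q_j)/3$. By Lemma 1, the average of $(1+q_j)z_j/q_j$ over the slots of any block is $\sigma\beta$. Since $\sin^2$ averages to $1/2$ over a slot,
$$E\{f(x)\mid x'\}=\frac{\varrho}{8J}\cdot\frac12\cdot\frac{\sigma\beta}{3}\sum_v\frac{\chi_v(x')}{2^{d-1}}=\frac{\sigma\varrho\beta}{48J\,2^{d-1}}.$$
This does not depend on $x'$ or the phases. Hence $Q_k(\cdot,1)$ and the $Q_l$ with $k<l<K$ are constant, and (P1) holds with $S_0=1/2$. These laws belong to $\mathcal P_{\rm unc}$, and Section C.4 completes the proof. ∎

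## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

Cho, H., Holloway, S. T., Couper, D. J. and Kosorok, M. R. (2023). Multi-stage optimal dynamic treatment regimes for survival outcomes with dependent censoring. *Biometrika* 110, 395–410. arXiv:2012.03294.

Efron, B. (1967). The two sample problem with censored data. *Proc. 5th Berkeley Symp.* 4, 831–853.

Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann. Oper. Res.* 208, 383–416.

Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Adv. Neural Inf. Process. Syst.* 33.

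Giegrich, M., Oomen, R. and Reisinger, C. (2023). $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

Goldberg, Y. and Kosorok, M. R. (2012). Q-learning with censored data. *Ann. Statist.* 40, 529–560.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hsu, C.-H., Taylor, J. M. G., Murray, S. and Commenges, D. (2006). Survival analysis using auxiliary variables via non-parametric multiple imputation. *Statist. Med.* 25, 3503–3517.

Hu, Y., Kallus, N. and Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

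Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *Proc. AAAI* 30.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Statist. Soc. B* 65, 331–355.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* 39, 1180–1210.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

She, J., Egberg, M. and Kosorok, M. R. (2025). An optimal dynamic treatment regime estimator for indefinite-horizon survival outcomes. arXiv:2501.18070.

Taylor, J. M. G., Murray, S. and Hsu, C.-H. (2002). Survival estimation and testing via multiple imputation. *Statist. Probab. Lett.* 58, 221–232.

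Zhang, Y., Ji, W. and Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.
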